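# The Longstaff–Schwartz algorithm for Lévy models: Exact critical rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Monte Carlo paths the Longstaff–Schwartz algorithm, in the form studied by Glasserman and Yu and by Gerhold, needs for worst-case convergence when the regressors are polynomials of degree at most $K$ in a Lévy process. For the four processes treated by Gerhold [*Ann. Appl. Probab.* **21** (2011) 589–608] we obtain matching upper and lower bounds. They improve his convergence conditions and show that his divergence statements are incorrect. We then find the exact exponential rate for all nonlattice Lévy processes with exponential tails, including the normal inverse Gaussian, variance Gamma, CGMY and Kou models, and for Merton's model. For every Lévy process with an exponential moment, the critical degree for $N$ paths lies asymptotically between $\log N/\log\log N$ and $\log N/\log 9$. The exact rates persist for any fixed number of exercise dates.

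## 1. Introduction

Regression Monte Carlo methods [14, 19] price a Bermudan option by backward induction, replacing each continuation value by a linear combination of basis functions fitted to simulated paths. A larger basis reduces the approximation error but requires more paths. We study this trade-off for $N$ paths and polynomials of degree at most $K$.

Clément, Lamberton and Protter [4] proved convergence for a fixed basis. Stentoft [18], Egloff [6] and Zanger [21] obtained error bounds for growing bases, using bounded state spaces or truncation. Glasserman and Yu [10] considered untruncated polynomials and the worst case over payoffs. For Brownian motion and exercise dates $t_1<t_2$ they found the critical number of paths $(2+\sqrt{t_2/t_1})^{2K+o(K)}$. Kim [12] continued the analysis of their method by polynomial chaos expansions.

The work closest to ours is that of Gerhold [9], who treated the Meixner, Poisson, Gamma and Pascal processes. His Theorem 4 asserts convergence for $N\ge K^{(u+\varepsilon)K}$ and divergence for $N\le K^{(v-\varepsilon)K}$, where $(u,v)$ equals $(8,8)$, $(10,4)$, $(8,8)$ and $(11,7)$, respectively. We know of no later improvement.

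In the present paper we show that, for the same bases and error criterion, the true exponents are
$$u=v=0,\quad 1,\quad 0,\quad 2.$$
In the Meixner and Gamma cases we determine the error up to a constant factor. Our main result then removes the restriction to processes with explicit orthogonal polynomials. If a nonlattice Lévy process has jump tails $e^{-\lambda_\pm x+o(x)}$, its critical number of paths is
$$
\Bigl(1+2\cos\frac{\alpha}{2}\Bigr)^{4K+o(K)},\qquad \alpha=\frac{\pi\min\{\lambda_+,\lambda_-\}}{\lambda_++\lambda_-}.
$$
The exercise dates, the diffusion coefficient and the small jumps do not affect this rate.

Section 2 describes the algorithm and the error criterion, and Section 3 collects facts about Lévy–Meixner systems. Section 4 treats Gerhold's four processes and locates the discrepancy with [9]. The main result is proved in Section 5. Section 6 gives bounds that need no regularity of the tails. In Section 7 we pass to several periods, with an error bound that, unlike those of [9, 10], does not multiply the critical exponent by the number of dates.

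## 2. Polynomial regression and the worst-case error

Let $X$ be a nondeterministic Lévy process with $X_0=0$, finite moments of all orders, Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Where it exists, its cumulant function is
$$
\chi(z)=z\,\mathbf EX_1+\tfrac12\sigma^2z^2+\int(e^{zy}-1-zy)\,\nu(dy).
$$
The underlying is either $X$ or $S_0e^X$; in the second case we regress on polynomials in the log-price, as proposed in [9]. The interest rate is zero.

Let $\mathcal P_K$ be the space of real polynomials of degree at most $K$, and put $\|f\|_t^2=\mathbf Ef(X_t)^2$. This defines a norm on $\mathcal P_K$, because $X_t$ has infinite support. Positive constants $c$ may change from one occurrence to the next. They may depend on the process and the dates, but not on $K$ or $N$. The symbol $\asymp$ means equality up to such constants for large $K$.

The option pays $h_n(X_{t_n})$ if exercised at $t_n$, where $0=t_0<\dots<t_m$. Let $\psi_n=(\psi_{n0},\dots,\psi_{nK})^{\mathrm T}$ be a basis of $\mathcal P_K$, with Gram matrix $\Psi_n=\mathbf E[\psi_n(X_{t_n})\psi_n(X_{t_n})^{\mathrm T}]$. We analyze the same variant of the algorithm as [9, 10], which regresses estimated values and uses the exact Gram matrix. It starts from $\hat C_m=0$ and $\hat V_m=h_m$. For $n=m-1,\dots,1$ it draws $N$ new independent paths and computes
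$$
\hat\beta_n=\Psi_n^{-1}\frac1N\sum_{i=1}^N\hat V_{n+1}(X^{(i)}_{t_{n+1}})\,\psi_n(X^{(i)}_{t_n}),\qquad
\hat C_n=\hat\beta_n^{\mathrm T}\psi_n,\qquad \hat V_n=\max\{h_n,\hat C_n\}.
$$
The function $\hat C_n$ does not depend on the choice of basis.

In the single-period problem, $m=2$ and $h=h_2\in\mathcal P_K$. The operator $Th(x)=\mathbf Eh(x+X_{t_2-t_1})$ preserves leading terms, so it is invertible on $\mathcal P_K$. As in [9] we take $T\psi_{2k}=\psi_{1k}$. If $h=\beta^{\mathrm T}\psi_2$, the continuation value is $Th=\beta^{\mathrm T}\psi_1$, and $\hat\beta=\hat\beta_1$ is an unbiased estimate of $\beta$. Hence
$$
\sup_{|\beta|=1}\mathbf E|\hat\beta-\beta|^2=\frac{\Lambda_K-1}{N},\qquad
\Lambda_K:=\sup_{|\beta|=1}\mathbf E\bigl[h(X_{t_2})^2\,|\Psi_1^{-1}\psi_1(X_{t_1})|^2\bigr].
\tag{2.1}
$$
Thus $\Lambda_K$ is the critical number of paths.

Unless a superscript indicates otherwise, $\psi_1$ is orthonormal, as in the Brownian case of [10]. Then (2.1) is the worst relative mean square error of the continuation value in $\|\cdot\|_{t_1}$. Table 1 lists the resulting critical degrees. Its first line is due to [10], and the others are proved below.

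**Table 1.** *Critical degree for $N$ paths and an orthonormal basis*

| Process | Critical degree |
|---|---|
| Brownian motion | $\log N\,/\,(2\log(2+\sqrt{t_2/t_1}))$ |
| Merton | $\log N\,/\,(4\log(1+\sqrt2))$ |
| Meixner, normal inverse Gaussian, variance Gamma, CGMY, Kou | $\log N\,/\,(4\log(1+2\cos(\alpha/2)))$ |
| Gamma; Poisson plus Brownian motion | $\log N\,/\,(4\log3)$ |
| Pascal | $\log N\,/\,(4\log(1+q^{1/4}+q^{-1/4}))$ |
| Poisson | $\log N/\log\log N$ |

Two auxiliary quantities control $\Lambda_K$:
$$
\Theta_K(t)=\sup_{0\ne p\in\mathcal P_K}\frac{\mathbf Ep(X_t)^4}{\|p\|_t^4},\qquad
J_K=J_K(t_1,t_2)=\sup_{0\ne h\in\mathcal P_K}\frac{\|h\|_{t_2}^2}{\|Th\|_{t_1}^2}.
$$
Both are at least $1$.

**Lemma 1.** *We have* $\ \Theta_K(t_1)\le\Lambda_K\le(K+1)J_K\sqrt{\Theta_K(t_1)\Theta_K(t_2)}$.

*Proof.* Let $p_0,\dots,p_K$ be an orthonormal basis for $\|\cdot\|_t$, and put $\mathcal K_t=\sum_kp_k^2$. The Cauchy–Schwarz and Minkowski inequalities give
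$$
p^2\le\|p\|_t^2\,\mathcal K_t\quad(p\in\mathcal P_K),\qquad \mathbf E\,\mathcal K_t(X_t)^2\le(K+1)^2\Theta_K(t).
\tag{2.2}
$$
Moreover,
$$\Lambda_K=\sup_h\frac{\mathbf E[h(X_{t_2})^2\mathcal K_{t_1}(X_{t_1})]}{\|Th\|_{t_1}^2}.$$
For the lower bound, use $T(h^2)\ge(Th)^2$ and the first part of (2.2) with $p=Th$. For the upper bound, use the Cauchy–Schwarz inequality and the second part of (2.2). ∎

## 3. Lévy–Meixner systems

Schoutens and Teugels [17] identified Lévy processes whose orthogonal polynomials are martingales. Table 2 gives the four systems used in [9], with the bases chosen there. The generating functions are those of the Meixner–Pollaczek, Laguerre, Meixner and Charlier polynomials [13, Chapter 9]. The parameters satisfy $0<\zeta<\pi$ and $0<q<1$, and $(t)_k$ is the rising factorial.

**Table 2.** *Processes and basis functions of* [9]

| Process | Density or mass function of $X_t$ | $\psi_k$ at time $t$ | Generating function |
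|---|---|---|---|
| Meixner (M) | $\frac{(2\sin\zeta)^{2t}}{2\pi\Gamma(2t)}e^{(2\zeta-\pi)x}\lvert\Gamma(t+ix)\rvert^2$ | $P_k(x;t,\zeta)$ | $\sum\psi_kz^k=(1-e^{i\zeta}z)^{-t+ix}(1-e^{-i\zeta}z)^{-t-ix}$ |
| Gamma (G) | $x^{t-1}e^{-x}/\Gamma(t)$ | $L_k^{(t-1)}(x)$ | $\sum\psi_kz^k=(1-z)^{-t}e^{-xz/(1-z)}$ |
| Pascal (Pa) | $(1-q)^t(t)_xq^x/x!$ | $(t)_kM_k(x;t,q)$ | $\sum\psi_kz^k/k!=(1-z/q)^x(1-z)^{-x-t}$ |
| Poisson (P) | $e^{-t}t^x/x!$ | $t^kC_k(x,t)$ | $\sum\psi_kz^k/k!=e^{tz}(1-z)^x$ |

It is convenient to rescale these polynomials and to introduce two parameters $\kappa$ and $\tau(t)$.

- Meixner: $\phi_k=(-1)^k\psi_k$ if $\cos\zeta>0$, and $\phi_k=\psi_k$ otherwise; $\kappa=|\cos\zeta|$ and $\tau(t)=2t$.
- Gamma: $\phi_k=(-1)^k\psi_k$; $\kappa=1$ and $\tau(t)=t$.
- Pascal: $\phi_k=(-\sqrt q)^k\psi_k/k!$; $\kappa=(q^{1/2}+q^{-1/2})/2$ and $\tau(t)=t$.
- Poisson: $\phi_k=(-1)^k\psi_k/k!$.

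Put $g_t(z,x)=\sum_k\phi_k(x,t)z^k$. For small $z$, the process $g_t(z,X_t)$ is an exponential martingale with mean $1$. Furthermore,
$$
g_t(z,x)\,g_t(w,x)=\omega_t(zw)\,g_t(z\oplus w,x),
\tag{3.1}
$$
where in the first three cases
$$
\omega_t(u)=(1-u)^{-\tau(t)},\qquad z\oplus w=\frac{z+w+2\kappa zw}{1-zw},
$$
and in the Poisson case $\omega_t(u)=e^{tu}$ and $z\oplus w=z+w+zw$.

The Poisson case of (3.1) is immediate. The other cases follow from the identity
$$(1+az)(1+aw)=(1-zw)(1+a(z\oplus w)),\qquad a+1/a=2\kappa.$$
In the Gamma case one also uses that $z\mapsto z/(1+z)$ turns $\oplus$ into addition.

Taking expectations in (3.1) shows that the $\phi_k(\cdot,t)$ are orthogonal, with squared norms $b_k(t)=[u^k]\omega_t(u)$. We abbreviate $b_k=b_k(t_1)$ and $\tau=\tau(t_1)$. Then $b_k\asymp(k+1)^{\tau-1}$ in the first three cases, and $b_k=t_1^k/k!$ in the Poisson case.

For $t_1\le t_2$, formula (3.1) and the martingale property yield
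$$
M_{jk}:=\mathbf E[\phi_j(X_{t_2},t_2)^2\phi_k(X_{t_1},t_1)^2]=[z_1^jz_2^jw_1^kw_2^k]\,F,
$$
$$
F(z_1,z_2,w_1,w_2)=\omega_{t_2}(z_1z_2)\,\omega_{t_1}(w_1w_2)\,\omega_{t_1}\bigl((z_1\oplus z_2)(w_1\oplus w_2)\bigr).
\tag{3.2}
$$
All Taylor coefficients of $F$ are nonnegative.

For $t_1=t_2$, such generating functions are classical in the theory of derangements [1, 7, 22]. In the Gamma case with $t_1=t_2=1$, the $M_{jk}$ count block derangements, whose asymptotics were studied by Vidunas [20].

## 4. Lévy–Meixner processes: The single-period problem

### 4.1. Statement and first steps of the proof

The superscripts M, G, Pa and P indicate that $\Lambda_K$ is formed with the basis from Table 2.

**Theorem 2.** *Let $0<t_1<t_2$.*

(a) *For the Meixner, Gamma and Pascal processes, put $\rho=1+\sqrt{2+2\kappa}$. Then*
$$\Lambda_K\asymp\Theta_K(t_1)\asymp K^{-\tau-1/2}\rho^{4K}.$$
*The same estimate holds for $\Lambda_K^{\mathrm M}$ and $\Lambda^{\mathrm G}_K$. In these cases the error (2.1) tends to zero, as $N,K\to\infty$, if and only if $NK^{\tau+1/2}\rho^{-4K}\to\infty$.*

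(b) *For the Poisson process,*
$$\Lambda_K^{\mathrm P}=K!\,(t_2+2+1/t_1)^Ke^{O(\sqrt K)},\qquad \Theta_K(t)\ge K!\,t^{-K}.$$

(c) *For the Pascal process,* $\ \Lambda_K^{\mathrm{Pa}}=K!^2q^{-K}e^{O(\sqrt K)}$.

Comparing (a) and (c) shows that the superexponential growth in the Pascal case is caused only by the normalization of the basis.

By (2.1), $\Lambda_K$ is the largest eigenvalue of a positive semidefinite matrix. It therefore lies between any diagonal entry and the trace. For every orthogonal basis this gives
$$
\Delta_K\le\Lambda_K\le\sum_{j=0}^K\Delta_j,\qquad
\Delta_j=\sum_{k=0}^K\frac{\mathbf E[\psi_{2j}(X_{t_2})^2\psi_{1k}(X_{t_1})^2]}{\|\psi_{1k}\|_{t_1}^4}.
\tag{4.1}
$$

### 4.2. Moment bounds in the exponential cases

**Lemma 3.** *In the Meixner, Gamma and Pascal cases, with $t_1\le t_2$ and $K$ large,*
$$
\begin{aligned}
M_{jk}&\le cK^{\tau}\rho^{2j+2k} &&(0\le j,k\le K),\\
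M_{jk}&\le cK^{\tau-5/2}\rho^{2j+2k} &&(K/2\le j,k\le K),\\
M_{KK}&\ge cK^{\tau-5/2}\rho^{4K}.
\end{aligned}
$$

*Proof.* The number $r=1/\rho$ satisfies $r\oplus r=1$. Hence $(rz)\oplus(rw)$ is the probability generating function of a random vector $\xi$ in $\mathbb N_0^2\setminus\{0\}$. This vector has moments of all orders, and its mean is $(a,a)$ with $a=1/(1+r)$.

Let $W_i$ be a sum of $i$ independent copies of $\xi$. For $n=1,2$, let $\eta_n$ be independent of $W_i$, with generating function $\omega_{t_n}(r^2zw)/\omega_{t_n}(r^2)$. Put $\pi_i^{(n)}(j)=\mathbf P[\eta_n+W_i=(j,j)]$. Expanding the last factor of (3.2), we find
$$
M_{jk}=\omega_{t_1}(r^2)\,\omega_{t_2}(r^2)\,\rho^{2j+2k}\sum_{i=0}^{2\min\{j,k\}}b_i\,\pi_i^{(2)}(j)\,\pi_i^{(1)}(k).
\tag{4.2}
$$
The first bound follows from $\sum_{i\le2K}b_i\le cK^\tau$.

The differences of points in the support of $\xi$ generate a lattice of index $d$ in $\mathbb Z^2$. If $\kappa>0$, then $d=1$. If $\kappa=0$, the lattice consists of the points with even coordinate sum, and $d=2$. The local limit theorem [2, Section 22] states that
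$$i\,\mathbf P[W_i=y]-d\,\varphi\bigl((y-i\mathbf E\xi)/\sqrt i\bigr)\to0$$
uniformly on the coset that carries $W_i$. Here $\varphi$ is the centered normal density with the covariance of $\xi$. For even $i$, this coset contains $(K,K)$. Consequently,
$$
\sup_y\mathbf P[W_i=y]\le\frac c{i+1},\qquad
\mathbf P[W_i=(K,K)]\ge\frac cK\quad(i\text{ even},\ |K-ai|\le\sqrt K).
\tag{4.3}
$$
Since $\mathbf P[\eta_n=0]>0$, the sum in (4.2) for $j=k=K$ has at least $c\sqrt K$ terms of size at least $cK^{\tau-3}$. This proves the third bound.

For the second bound, split $\eta_n+W_i$ into $\eta_n+W_{\lfloor i/2\rfloor}$ and an independent remainder. Suppose that the sum equals $(j,j)$. Then the first coordinate of one part differs by at least $|j-ai|/2$ from $a$ times its number of steps. By Chebyshev's inequality, this has probability at most $c(i+1)/(j-ai)^2$. Given that part, the other must take one prescribed value, which has probability at most $c/(i+1)$ by (4.3). Thus
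$$
\pi_i^{(n)}(j)\le\frac{c}{1+i+(j-ai)^2}\le\frac c{1+j+(j-ai)^2},
$$
where the last step uses $j\le1+i+(j-ai)^2$.

Now let $K/2\le j,k\le K$. For $i\le K/4$ both probabilities in (4.2) are $O(K^{-2})$, so these terms contribute $O(K^{\tau-4})$ to the sum. The remaining terms contribute at most
$$cK^{\tau-1}K^{-1}\sum_i\frac1{K+(k-ai)^2}\le cK^{\tau-5/2}.\qquad∎$$

For the orthonormal basis we have $\Delta_j=\sum_kM_{jk}/(b_jb_k)$. For the Meixner and Gamma bases of Table 2 we have $\Delta_j=\sum_kM_{jk}/b_k^2$. In both situations the terms with $\min\{j,k\}<K/2$ contribute at most $K^c\rho^{3K}$ to the trace. The other terms are bounded by a geometric series with sum $O(K^{-\tau-1/2}\rho^{4K})$.

The matching lower bound for $\Lambda_K$ is $\Delta_K\ge M_{KK}/b_K^2$. Taking $t_2=t_1$ in $M_{KK}$ gives the same lower bound for $\Theta_K(t_1)$, and $\Theta_K(t_1)\le\Lambda_K$ by Lemma 1. This proves part (a) of Theorem 2.

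### 4.3. Moment bounds in the Poisson case

Here $\Delta_j=j!^2\sum_{k\le K}M_{jk}t_1^{-2k}$. Put $A=t_2+2+1/t_1$. Positivity of the coefficients of $F$ gives, for $z>0$,
$$
\sum_kM_{jk}t_1^{-2k}\le z^{-2j}F(z,z,1/t_1,1/t_1)\le z^{-2j}e^{Az^2+cz+c}.
$$
In particular, $\Delta_0$ is bounded. For $j\ge1$ the choice $z^2=j/A$ and Stirling's formula yield $\Delta_j\le j!A^je^{c\sqrt j}$. By (4.1), this is the required upper bound.

Conversely, $F$ dominates $\exp\{z_1z_2(t_2+t_1(w_1+w_2+w_1w_2))\}$ coefficientwise. Therefore
$$
\Delta_K\ge K!\sum_{k=0}^K[w_1^kw_2^k]\,(t_2+w_1+w_2+w_1w_2/t_1)^K.
$$
Consider a random walk that moves by $+1$ or $-1$ with probability $1/A$ each, and otherwise stays put. The last sum is $A^K$ times the probability that this walk is at the origin after $K$ steps. That probability is at least $c/\sqrt K$.

The same domination shows that $M_{KK}\ge t_1^K/K!=b_K$. With $t_1=t_2=t$ we obtain $\Theta_K(t)\ge M_{KK}/b_K^2\ge K!\,t^{-K}$, which completes part (b).

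### 4.4. Moment bounds in the Pascal case

For the basis of Table 2,
$$
\Delta_j=j!^2q^{-j}\sum_{k\le K}\frac{q^kM_{jk}}{k!^2b_k^2}.
$$
The term $k=0$ of $\Delta_K$ gives the lower bound, because $M_{K0}=b_K(t_2)$.

For the upper bound, let $z=1-K^{-1/2}$ and $w=\delta K^{-1/2}$. If $\delta$ is a small enough constant, then $(z\oplus z)(w\oplus w)\le1/2$. Hence, for $j\le K$,
$$M_{jk}\le z^{-2j}w^{-2k}F(z,z,w,w)\le e^{c\sqrt K}(cK)^k.$$
Now $b_k^{-2}\le cK^2$ and $\sum_k(cK)^k/k!^2\le e^{2\sqrt{cK}}$, so $\Delta_j\le j!^2q^{-j}e^{c\sqrt K}$. This finishes the proof of Theorem 2. ∎

### 4.5. Side remark: The linearization coefficients

Theorem 2 contradicts the divergence part of [9, Theorem 4] for all four processes. For instance, $N=K^{3K}$ gives convergence in each of them.

The discrepancy comes from formulas (5.3)–(5.6) of [9] for the coefficients in $\psi_k^2=\sum_id_{ki}\psi_i$. Comparing leading coefficients shows that $d_{k,2k}=1$ in the Poisson case and $d_{k,2k}=\binom{2k}k$ in the Gamma case. The cited formulas give $(2k)!\,t^{2k}$ and $(2k)!\,(t-1)_{2k}$ instead. The lower bounds in [9] rest on these top coefficients.

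## 5. Exponential tails: The single-period problem

### 5.1. Main result and first steps of the proof

We now leave the Lévy–Meixner class. The following hypothesis allows a rescaling that depends on $K$, so that it also covers some tails that are lighter than exponential.

**Assumption A** (Exponential tails after scaling). There are numbers $s_K>0$ and $\lambda_+,\lambda_-\in(0,\infty]$, the latter not both infinite, with the two properties below. Here $Q(x)=\lambda_+x$ for $x>0$, $Q(x)=\lambda_-|x|$ for $x<0$, and $Q(0)=0$.

(i) For every $\theta\in(-\lambda_-,\lambda_+)$,
$$s_K^2\Bigl(1+\int y^2e^{\theta s_Ky}\,\nu(dy)\Bigr)=o(K).$$

(ii) For all $t,\delta>0$ and $L>1$, uniformly in $K/L\le|x|\le LK$,
$$\mathbf P\bigl[|s_KX_t-x|\le\delta\bigr]\ge e^{-Q(x)-o(K)}.$$

**Theorem 4.** *Suppose that Assumption A holds. Put*
$$\alpha=\frac{\pi\min\{\lambda_+,\lambda_-\}}{\lambda_++\lambda_-},\qquad \rho=1+2\cos\frac\alpha2,$$
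*with $\alpha=0$ if one of $\lambda_\pm$ is infinite. Then, for all $t>0$ and $0<t_1<t_2$,*
$$\Theta_K(t)=\rho^{4K+o(K)},\qquad J_K=e^{o(K)},\qquad\Lambda_K=\rho^{4K+o(K)}.$$
*Hence, for every $\varepsilon>0$, the error (2.1) tends to zero if $N\ge\rho^{(4+\varepsilon)K}$, and to infinity if $N\le\rho^{(4-\varepsilon)K}$.*

We call $X$ *nonlattice* if $\sigma>0$ or if $\nu$ is not concentrated on any set $d\mathbb Z$.

**Proposition 5.** *Assumption A holds in each of the following cases.*

(a) *$X$ is nonlattice, and the limits*
$$\lambda_\pm=-\lim_{x\to\infty}x^{-1}\log\nu(\{y:\pm y>x\})$$
*exist in $(0,\infty]$ and are not both infinite. Here $s_K=1$.*

(b) *$X$ is Merton's process, that is, $\nu$ is a positive multiple of a normal law with variance $v^2>0$. Here $s_K=\sqrt{2\log K}/v$ and $\lambda_\pm=1$.*

(c) *$X$ is the sum of a standard Poisson process and an independent Brownian motion with $\sigma>0$. Here $s_K=\log K$, $\lambda_+=1$ and $\lambda_-=\infty$.*

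Case (a) contains the Meixner, normal inverse Gaussian, variance Gamma, CGMY and Kou processes. Their Lévy densities behave at $\pm\infty$ like a power of $|y|$ times $e^{-\lambda_\pm|y|}$; see [5, Chapter 4]. The nonlattice condition cannot be dropped, since the Pascal process has $\rho>3$ by Theorem 2.

To prove Theorem 4, we replace moments of polynomials by weighted suprema that depend only on $Q$. The constant can then be read off from Theorem 2. Comparing integral and supremum norms on the exponential scale is a standard idea in weighted approximation; see Mhaskar and Saff [15]. Here the comparison must hold for laws that may have no density, and we must also control $T^{-1}$.

We use two classical inequalities [3, Section 5.1]. Let $p\in\mathcal P_K$ and $I=[x,x+d]$.

*Bernstein's growth estimate.* For $z\in\mathbb C$ we have $|p(x+z)|\le e^{Kg}\max_I|p|$, where $g\ge0$ and $\cosh g=(|z|+|z-d|)/d$. Since $\cosh g\ge1+g^2/2$, this implies
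$$
|p(x+z)|\le e^{2K\sqrt{|z|/d}}\max_I|p|.
\tag{5.1}
$$

*Remez's inequality.* If $E\subset I$ has Lebesgue measure $|E|>0$, then $\max_I|p|\le T_K(2d/|E|-1)\sup_E|p|$, where $T_K$ is the Chebyshev polynomial. For $0<\varepsilon\le1/2$ and $|E|\ge(1-\varepsilon^2)d$, it follows that
$$
\max_I|p|\le\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^K\sup_E|p|\le e^{3\varepsilon K}\sup_E|p|.
\tag{5.2}
$$

After replacing $X$ by $-X$ if necessary, we have $\lambda_+\le\lambda_-$. The set $D=\{Q<\infty\}$ is then $\mathbb R$ or $[0,\infty)$, and $Q$ is subadditive on $D$. For $\ell\in\{2,4\}$ define
$$[p]_\ell=\sup_{x\in D}|p(x)|\,e^{-Q(x)/\ell}.$$
Apply (5.1) with $d=\varepsilon K$. For $x\in D$, $z\in\mathbb C$ and $\varepsilon>0$, we get
$$
\begin{aligned}
|p(x+z)|^\ell&\le[p]_\ell^\ell\exp\bigl(Q(x)+\lambda_+\varepsilon K+2\ell\sqrt{K|z|/\varepsilon}\bigr)\\
&\le[p]_\ell^\ell\exp\bigl(Q(x)+(\lambda_++\ell)\varepsilon K+\ell|z|/\varepsilon^2\bigr).
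\end{aligned}
\tag{5.3}
$$
In the next two subsections, constants $c$ do not depend on $\varepsilon$.

### 5.2. Moments and weighted suprema

**Lemma 6.** *Under Assumption A, for $t>0$ and $\ell\in\{2,4\}$,*
$$\mathbf E|p(s_KX_t)|^\ell=e^{o(K)}[p]_\ell^\ell\qquad\text{uniformly in }p\in\mathcal P_K.$$

*Proof.* Normalize $[p]_\ell=1$. The first line of (5.3), with $x=0$ and $\varepsilon=1$, shows that there is a constant $L>1$ such that
$$
|p(x)|^\ell\le e^{\lambda_+|x|/2}\qquad\text{for }|x|\ge LK.
\tag{5.4}
$$
Now fix $\varepsilon\in(0,1/2]$.

*Upper bound.* For $x\in D$ with $|x|\le LK$, we have
$$|p(x)|^\ell\le e^{Q(x)}\le e^{c\varepsilon K+(1-\varepsilon)Q(x)}.$$
Points $x\notin D$ occur only if $\lambda_-=\infty$, and for them (5.3) gives $|p(x)|^\ell\le e^{c\varepsilon K+\ell|x|/\varepsilon^2}$. Together with (5.4), this yields
$$|p(x)|^\ell\le e^{c\varepsilon K}(e^{\theta x}+e^{\theta'x}),\qquad x\in\mathbb R,$$
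with $\theta,\theta'\in(-\lambda_-,\lambda_+)$ independent of $p$ and $K$.

Since $0\le e^u-1-u\le u^2(1+e^u)$, Assumption A(i) implies $\chi(\theta s_K)=o(K)$ and $\chi(\theta's_K)=o(K)$. Thus $\mathbf E|p(s_KX_t)|^\ell\le e^{c\varepsilon K+o(K)}$.

*Lower bound.* By (5.4), the supremum defining $[p]_\ell$ is attained at some $x_0\in D$ with $|x_0|\le LK$. Consider the set
$$\{x\in[x_0,x_0+\varepsilon K]:\ |p(x)|>e^{-4\varepsilon K}|p(x_0)|\}.$$
By (5.2), its measure exceeds $\varepsilon^3K$. It is a union of at most $K+1$ intervals.

Remove the points with $|x|<\varepsilon^3K/4$. What remains has measure at least $\varepsilon^3K/2$ and at most $3K$ components. So it contains an interval $[x_1-\delta,x_1+\delta]$ with $\delta=\varepsilon^3/13$. We have
$$\varepsilon^3K/4\le|x_1|\le(L+1)K,\qquad Q(x_1)\le Q(x_0)+\lambda_+\varepsilon K.$$
Since $|p(x_0)|^\ell=e^{Q(x_0)}$, Assumption A(ii) gives
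$$\mathbf E|p(s_KX_t)|^\ell\ge e^{-4\ell\varepsilon K+Q(x_0)-Q(x_1)-o(K)}\ge e^{-c\varepsilon K-o(K)}.$$
Both bounds are uniform in $p$, and $\varepsilon$ is arbitrary. ∎

### 5.3. Inverting the transition operator

**Lemma 7.** *Under Assumption A, $J_K=e^{o(K)}$.*

*Proof.* Put $s=t_2-t_1$ and let $\partial$ denote differentiation. On $\mathcal P_K$, the transition operator of $s_KX$ over time $s$ is $\exp(s\chi(s_K\partial))$. All power series in $\partial$ terminate on this space and commute with each other. By Lemma 6, it suffices to show that $\exp(-s\chi(s_K\partial))$ has norm at most $e^{o(K)}$ with respect to $[\cdot]_2$.

Let $\nu_K$ be the image of $\nu$ under $y\mapsto s_Ky$, and let $B=\{y\in D:|y|>1\}$. Write $\chi(s_Kz)=\chi_1(z)+\chi_2(z)$, where
$$
\begin{aligned}
\chi_1(z)&=\int_B(e^{zy}-1)\,\nu_K(dy),\\
\chi_2(z)&=\Bigl(s_K\mathbf EX_1-\int_By\,\nu_K(dy)\Bigr)z+\tfrac12s_K^2\sigma^2z^2+\int_{B^c}(e^{zy}-1-zy)\,\nu_K(dy).
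\end{aligned}
$$

The operator $e^{y\partial}$ is the shift by $y$. For $y\in D$ its norm is at most $e^{Q(y)/2}$, by subadditivity. Assumption A(i) therefore bounds the norm of $\chi_1(\partial)$ by
$$2\int_By^2e^{Q(y)/2}\,\nu_K(dy)=o(K).$$
So $\exp(-s\chi_1(\partial))$ has norm at most $e^{o(K)}$.

Next, fix $R>0$. For $|z|\le R$ we have $|e^{zy}-1-zy|\le R^2y^2e^{R|y|}$. The set $B^c$ equals $[-1,1]$ if $\lambda_-<\infty$, and $(-\infty,1]$ otherwise. In the latter case A(i) is available with $\theta=-R$. Hence, in both cases, $\chi_2$ is analytic on any fixed disc for large $K$, and
$$\sup_{|z|\le R}|\chi_2(z)|=o(K).$$
By Cauchy's estimate, the coefficients of $e^{-s\chi_2(z)}=\sum_na_nz^n$ satisfy $|a_n|\le e^{o(K)}R^{-n}$, uniformly in $n$.

Cauchy's estimate on the circle $|z|=n\varepsilon^2$, combined with (5.3), also gives
$$[\partial^np]_2\le e^{c\varepsilon K}(e/\varepsilon^2)^n[p]_2.$$
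Choose $R=2e/\varepsilon^2$ and sum over $n$. Then $\exp(-s\chi_2(\partial))$ has norm at most $2e^{c\varepsilon K+o(K)}$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.* By Lemma 6,
$$
\Theta_K(t)=e^{o(K)}\sup_{0\ne p\in\mathcal P_K}\frac{[p]_4^4}{[p]_2^4}.
\tag{5.5}
$$
Since $\mathcal P_K$ is invariant under dilations, the supremum depends only on $K$ and $\alpha$. We may thus evaluate it with any one process that has the given $\alpha$.

If $\alpha>0$, take the Meixner process with $\zeta=\pi-\alpha$. By Stirling's formula, its density is $e^{-Q(x)+O(\log|x|)}$ for large $|x|$, with $\lambda_+=2\alpha$ and $\lambda_-=2(\pi-\alpha)$. If $\alpha=0$, take the Gamma process, with $\lambda_+=1$ and $\lambda_-=\infty$.

Both processes satisfy Assumption A with $s_K=1$. Part (ii) is read off from the density. Part (i) holds because $\mathbf Ee^{\theta X_t}<\infty$ if and only if $\int_{|y|>1}e^{\theta y}\nu(dy)<\infty$ [16, Theorem 25.17].

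In both cases $\kappa=\cos\alpha$, so that $1+\sqrt{2+2\kappa}=1+2\cos(\alpha/2)$. By Theorem 2(a), the supremum in (5.5) is $\rho^{4K+o(K)}$. Lemmas 1 and 7 now give the assertion about $\Lambda_K$. ∎

### 5.4. Verification of the tail assumption

*Proof of Proposition 5.* (a) Condition (i) is clear. For (ii), by symmetry it suffices to treat $x\to+\infty$ when $\lambda=\lambda_+<\infty$. We will reach a bounded neighborhood of $x$ by $O(\log x)$ jumps of decreasing size.

In law, $X_t=X'+Y_1+\dots+Y_H$. Here the sum of the $Y_i$ is compound Poisson with Lévy measure $\frac t2\nu|_{(1,\infty)}$, and $X'$ is independent of it. The variable $X'$ is infinitely divisible, and its Lévy measure has the same support as $\nu$.

We first show that there is an $r_0>0$ such that
$$
\mathbf P[|X'-r|<\delta]>0\qquad\text{for all }r\ge r_0.
\tag{5.6}
$$
This is obvious if $\sigma>0$. Otherwise we use a standard argument from renewal theory [8, Section V.4a]. Let $\Sigma$ be the additive semigroup generated by the support of $\nu$. Splitting off compound Poisson factors shows that the support of $X'$ is stable under addition of elements of $\Sigma$.

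The group $\Sigma-\Sigma$ is dense, and $\Sigma$ has a positive element. So there are $u,u'\in\Sigma$ with $0<u<u'<u+\delta$. The points $nu+j(u'-u)$, $0\le j\le n$, belong to $\Sigma$ and are $\delta$-dense in a half-line. This proves (5.6). The probability in (5.6) is lower semicontinuous in $r$, and hence bounded below on compact subsets of $[r_0,\infty)$.

Fix $\varepsilon\in(0,1/4]$. By the tail hypothesis, there is $x_1\ge\max\{2,r_0/\varepsilon\}$ such that
$$\nu\bigl(((1-2\varepsilon)r,(1-\varepsilon)r]\bigr)\ge e^{-\lambda r}\qquad\text{for }r\ge x_1.$$
For $x\ge x_1$ put $R_i=x-Y_1-\dots-Y_i$. Call step $i$ *good* if $\varepsilon R_{i-1}\le R_i<2\varepsilon R_{i-1}$. If the earlier steps were good and $R_{i-1}\ge x_1$, then step $i$ is good with conditional probability at least $c\exp(-\lambda(2\varepsilon)^{i-1}x)$.

A run of good steps first falls below $x_1$ at an index $n\le n_x:=\lceil\log_2x\rceil$, and then $R_n\in[\varepsilon x_1,x_1]$. Such a run has probability at least $c^{n_x}e^{-\lambda x/(1-2\varepsilon)}$. Given the $Y_i$, the event $H=n$ has probability at least $c^{n_x}/n_x!$. The event $|X'-R_n|<\delta$ has probability bounded below independently of $x$. Altogether,
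$$\mathbf P[|X_t-x|\le\delta]\ge e^{-\lambda x/(1-2\varepsilon)-o(x)}.$$
Since $\varepsilon$ is arbitrary, (ii) follows.

(b) The left-hand side of (i) is $K^{\theta^2+o(1)}$, which is $o(K)$ for $|\theta|<1$. For (ii), let $n=\lceil|x|/(2\log K)\rceil$. The probability of exactly $n$ jumps is $e^{-n\log n+O(n)}=e^{-|x|/2+o(K)}$. Given this event, $s_KX_t$ is normal with mean $o(K)$ and variance $|x|+O(\log K)$. It lies in $[x-\delta,x+\delta]$ with conditional probability $e^{-|x|/2+o(K)}$.

(c) The left-hand side of (i) is $(1+K^\theta)\log^2K$, which is $o(K)$ for $\theta<1$. For (ii), let $x>0$. Exactly $\lceil x/\log K\rceil$ jumps occur with probability $e^{-x+o(K)}$. The Brownian part then has to lie in an interval of length $2\delta/\log K$ within bounded distance of the origin. This has probability at least $c/\log K$. ∎

## 6. Arbitrary tails: The extreme rates

Without regularity of the tails, we can still bound $\Lambda_K$ on both sides.

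**Theorem 8.** *Let $t>0$ and $0<t_1<t_2$.*

(a) *If $\nu\ne0$, then $\Theta_K(t)$ and $\Lambda_K$ are at least $16^{K-o(K)}$.*

(b) *If $\mathbf Ee^{\theta|X_1|}<\infty$ for some $\theta>0$, then $J_K\le(t_2/t_1)^K$, and $\Theta_K(t)$ and $\Lambda_K$ are at most $K^{K+o(K)}$. For the Poisson process both equal $K^{K+o(K)}$.*

For $\nu=0$, Glasserman and Yu [10, Theorem 1] give $\Lambda_K=(2+\sqrt{t_2/t_1})^{2K+o(K)}$. So every Lévy process with finite moments needs exponentially many paths. If it has an exponential moment, the critical degree lies between $(1+o(1))\log N/\log\log N$ and $\log N/\log9$. The Poisson process attains the first bound, and Brownian motion approaches the second as $t_2\downarrow t_1$.

*Proof of* (a). Write $\mathsf m_n(Z)=(\mathbf E|Z|^n)^{1/n}$, and let $n\to\infty$ through even integers. We show that
$$
\liminf_n\ \mathsf m_{2n}(X_t)/\mathsf m_n(X_t)\ge2.
\tag{6.1}
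$$
The choice $p(x)=x^K$ and $n=2K$ then bounds $\Theta_K(t)$, and Lemma 1 bounds $\Lambda_K$.

After a reflection, we may assume that $\nu([a,\infty))>0$ for some $a>0$. With probability at least $c^j/j!$, there are exactly $j$ jumps of size at least $a$ and the rest of $X_t$ exceeds a fixed negative constant. Taking $j=\lceil n/\log n\rceil$ gives $\mathsf m_n(X_t)\ge an/(3\log n)$ for large $n$.

Fix $\delta\in(0,a/3)$ and write $X_t=Z+U$, where $Z$ is the sum of the jumps of modulus greater than $\delta$. For $\theta\ge0$,
$$\log\mathbf Ee^{\pm\theta U}\le c_\delta(1+\theta^2)e^{\delta\theta}.$$
Use $\mathbf E|U|^n\le n!\,\theta^{-n}\mathbf Ee^{\theta|U|}$ with $\theta=(\log n)/(2\delta)$. For large $n$ we obtain
$$\mathsf m_n(U)\le\frac{\delta n}{\log n}\le\frac{3\delta}a\,\mathsf m_n(X_t).$$
Since $\delta$ is arbitrary, Minkowski's inequality reduces (6.1) to the same statement for $Z$.

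Write $Z=Z_H$, where $Z_j$ is a sum of $j$ independent jumps and $H$ is an independent Poisson variable. Split $Z_{2j}$ into two independent copies of $Z_j$, and keep only the event that they have the same sign. The middle term of the binomial expansion gives
$$\mathbf EZ_{2j}^{2n}\ge\frac12\binom{2n}n(\mathbf EZ_j^n)^2.$$
Also, $\mathbf P[H=j]^2\le4^j\,\mathbf P[H=2j]$. Apply the Cauchy–Schwarz inequality separately to the sum over $j\le\varepsilon n$ and to the event $H>\varepsilon n$. The result is
$$
\mathbf EZ^n\le(\mathbf EZ^{2n})^{1/2}\Biggl[\Bigl(2\binom{2n}n^{-1}\sum_{j\le\varepsilon n}4^j\Bigr)^{1/2}+\mathbf P[H>\varepsilon n]^{1/2}\Biggr].
$$
The Poisson tail decays faster than any exponential. Hence $\limsup\mathsf m_n(Z)/\mathsf m_{2n}(Z)\le2^{\varepsilon-1}$ for every $\varepsilon>0$, which proves (6.1).

*Proof of* (b). For real $c_0,\dots,c_K$, define a functional on power series by $\mathcal Lf=\sum_kc_k[z^k]f$. Put
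$$p_t(x)=\mathcal L\bigl(e^{zx-t\chi(z)}\bigr).$$
For fixed $t$, every element of $\mathcal P_K$ has this form. Moreover, $Tp_{t_2}=p_{t_1}$.

Let $\mu(dy)=\sigma^2\delta_0(dy)+y^2\nu(dy)$ and $e_y(z)=(e^{zy}-1)/y$, with $e_0(z)=z$. Then
$$\chi(z+w)-\chi(z)-\chi(w)=\int e_y(z)e_y(w)\,\mu(dy).$$
Multiply by $t$, exponentiate, and apply $\mathcal L$ in both variables. This gives
$$
\|p_t\|_t^2=\sum_{n=0}^K\frac{t^n}{n!}\int\bigl(\mathcal L(e_{y_1}\cdots e_{y_n})\bigr)^2\,\mu(dy_1)\cdots\mu(dy_n).
\tag{6.2}
$$
The terms with $n>K$ vanish because $e_y(0)=0$. Formula (6.2) is an instance of Itô's chaos expansion [11]. Its right-hand side is a polynomial in $t$ of degree at most $K$ with nonnegative coefficients. Therefore $J_K\le(t_2/t_1)^K$.

Let $v=\mu(\mathbb R)$ and $u(z)=v^{-1}\int e_y(z)\,\mu(dy)$. The function $u(z)=z+O(z^2)$ is analytic and invertible near zero. Jensen's inequality in (6.2) yields
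$$\|p_t\|_t^2\ge\sum_{n=0}^K\frac{(vt)^n}{n!}\bigl(\mathcal L(u^n)\bigr)^2.$$
Expand $e^{zx-t\chi(z)}=\sum_nf_n(x)u(z)^n$, and fix $\varepsilon>0$. Cauchy's estimate on a small circle in the $u$-plane, on which $|z|\le\varepsilon/2$, shows that $|f_n(x)|\le c_\varepsilon^{n+1}e^{\varepsilon|x|/2}$. Since $p_t=\sum_{n\le K}f_n\,\mathcal L(u^n)$, the Cauchy–Schwarz inequality gives
$$p(x)^2\le c_\varepsilon^KK!\,e^{\varepsilon|x|}\,\|p\|_t^2,\qquad p\in\mathcal P_K.$$

Let $\|p\|_t=1$ and $L>1$. By Jensen's inequality for the probability measure $p(X_t)^2\,d\mathbf P$,
$$
\mathbf Ep(X_t)^4\le\bigl(\mathbf E|p(X_t)|^{2L+2}\bigr)^{1/L}\le(c_\varepsilon^KK!)^{1+1/L}\bigl(\mathbf Ee^{(L+1)\varepsilon|X_t|}\bigr)^{1/L}.
$$
The last factor is finite if $\varepsilon$ is small. Since $L$ is arbitrary, $\Theta_K(t)\le K^{K+o(K)}$. Lemma 1 transfers this bound to $\Lambda_K$. The Poisson lower bound follows from Theorem 2(b) and Lemma 1. ∎

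## 7. The multi-period problem

We return to $m\ge2$ periods. As in [10], the estimates are compared with the recursion in which the projections are computed exactly:
$$
C_m=0,\quad V_m=h_m,\qquad C_n=\Pi_n\,\mathbf E[V_{n+1}(X_{t_{n+1}})\mid X_{t_n}=\cdot\,],\qquad V_n=\max\{h_n,C_n\}.
$$
Here $\Pi_n$ is the orthogonal projection onto $\mathcal P_K$ for $\|\cdot\|_{t_n}$. Put $\Theta=\max_{1\le n\le m}\Theta_K(t_n)$.

**Assumption B** (Payoff size). For $1\le n\le m$, we have $\|h_n\|_{t_n}\le1$ and $\mathbf Eh_n(X_{t_n})^4\le\Theta$.

This admits all polynomials in $\mathcal P_K$ of norm at most $1$, as well as their positive and negative parts. After division by a constant, it also admits any fixed payoffs with finite fourth moments. Let $\mathcal E_n$ be the supremum of $\mathbf E\|\hat C_n-C_n\|_{t_n}^2$ over all payoffs that satisfy Assumption B.

**Theorem 9.** *Put $\gamma=(K+1)\Theta/N$. For $1\le n<m$,*
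$$
\frac{\Theta_K(t_n)-1}{4N\,J_K(t_n,t_{n+1})}\le\mathcal E_n\le(m-n)^2\,\gamma\,(1+\gamma)^{m-n-1}.
$$
*Under Assumption A, and also for the Pascal process, it follows that $\mathcal E_n\to0$ if $N\ge\rho^{(4+\varepsilon)K}$ and $\mathcal E_n\to\infty$ if $N\le\rho^{(4-\varepsilon)K}$. Here $\rho$ is given by Theorem 4 or Theorem 2, respectively. For the Poisson process the same holds with $K^{(1\pm\varepsilon)K}$ in place of $\rho^{(4\pm\varepsilon)K}$.*

*Proof.* Condition on the paths used in the earlier steps of the backward induction, so that $\hat V_{n+1}$ is fixed. Then $\hat C_n$ is an average of $N$ independent random polynomials, with mean
$$\tilde C_n=\Pi_n\,\mathbf E[\hat V_{n+1}(X_{t_{n+1}})\mid X_{t_n}=\cdot\,].$$
We have $\hat V_{n+1}^2\le h_{n+1}^2+\hat C_{n+1}^2$. By (2.2) and the Cauchy–Schwarz inequality, the conditional mean of $\|\hat C_n-\tilde C_n\|_{t_n}^2$ is therefore at most
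$$
\frac1N\,\mathbf E\bigl[\hat V_{n+1}(X_{t_{n+1}})^2\,\mathcal K_{t_n}(X_{t_n})\bigr]\le\gamma\bigl(1+\|\hat C_{n+1}\|_{t_{n+1}}^2\bigr).
$$
Projections and conditional expectations are contractions, and so is $f\mapsto\max\{h_{n+1},f\}$. Thus
$$
\|\tilde C_n\|_{t_n}^2\le1+\|\hat C_{n+1}\|_{t_{n+1}}^2,\qquad
\|\tilde C_n-C_n\|_{t_n}\le\|\hat C_{n+1}-C_{n+1}\|_{t_{n+1}}.
$$
Put $a_n=\mathbf E\|\hat C_n\|_{t_n}^2$ and $d_n=\mathbf E\|\hat C_n-C_n\|_{t_n}^2$. The decomposition into bias and variance gives
$$a_n\le(1+\gamma)(1+a_{n+1}),\qquad d_n\le d_{n+1}+\gamma(1+a_{n+1}),\qquad a_m=d_m=0.$$
By backward induction, $1+a_{n+1}\le(m-n)(1+\gamma)^{m-n-1}$. Summing the second recursion proves the upper bound.

For the lower bound, take a maximizer $p\in\mathcal P_K$ of the single-period problem for the dates $t_n,t_{n+1}$, scaled so that $\|p\|_{t_{n+1}}=1$. By (2.1) and Lemma 1, a single regression of $p$ has mean square error at least
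$$\frac{\Theta_K(t_n)-1}{N\,J_K(t_n,t_{n+1})}.$$
The error of a single regression is linear in the regressed function, and $p=p^+-p^-$. So one of $p^+$ and $p^-$ produces at least a quarter of this mean square error. Use it as $h_{n+1}$, and let all other payoffs vanish. Then Assumption B holds and $\hat V_{n+1}=V_{n+1}=h_{n+1}$, which proves the lower bound.

The remaining assertions follow from Theorems 2, 4 and 8. For the Pascal process we also use that $J_K(t_n,t_{n+1})=\max_{k\le K}b_k(t_{n+1})/b_k(t_n)$ grows only polynomially. ∎

## 8. Conclusion

The exponential growth of the number of paths that Glasserman and Yu [10] found for Brownian motion is necessary for every Lévy process with finite moments. For the usual jump models of finance it is also sufficient, with a base between $(1+\sqrt2)^4$ and $81$ that depends only on the asymmetry of the tails. Among the four processes of [9], only the Poisson process retains the rate $\log N/\log\log N$ once the basis is orthonormal. An arbitrarily small Brownian component restores the order $\log N$.

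These results concern the worst-case mean square error with exact Gram matrices. A fixed payoff, or regression with the sample Gram matrix, may have a different threshold. We also leave open the best base in Theorem 8(a), which lies between $16$ and $(1+\sqrt2)^4$.
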